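# Moving Targets Repel Strong Stackelberg Q-learning in Bayesian Stackelberg Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Strong Stackelberg Q-learning (BSS-Q) trains a Moving Target Defense against simulated attacker types. In its main application, the defender alone controls the transitions. A Strong Stackelberg Equilibrium (SSE) then exists and value iteration finds it, so the known counterexamples to Stackelberg dynamic programming do not apply. We ask whether BSS-Q finds it too. We show that (1) in a large random repeated game with many attacker types, with probability tending to one, the SSE repels BSS-Q. Under arbitrarily small reward noise, the learned policy then almost surely fails to converge, from every initialization. This holds for every fixed discount factor and exploration rate in $(0,1)$. We also show that (2) any generic defender-controlled game whose SSE randomizes in a state it can revisit is strategically equivalent to one on which BSS-Q fails, and (3) rescaling one step size restores almost sure convergence in all generic defender-controlled games.

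## 1 Introduction

A Moving Target Defense (MTD) protects a system by switching at random among its configurations, and its quality depends on the switching probabilities. Sengupta and Kambhampati [1] model this choice as a Bayesian Stackelberg Markov Game (BSMG) and propose BSS-Q to learn it. Real attackers are not available for training, so the defender simulates them. It keeps a Q-table for each attacker type, lets a sampled type act $\epsilon$-greedily, and solves a Bayesian Stackelberg game after every update. Proposition 1 of [1] states that this process converges to the SSE.

In general Markov games, a stationary SSE need not exist and value iteration need not converge [2]. Those examples require a follower who influences the transitions. In the web-application defense of [1], the next state is just the configuration that the defender picks. For such games, equilibria exist and value iteration converges [2]. One would expect Q-learning to follow, as it does in single-agent and zero-sum problems [3]. This leaves a question: *when the simulated attackers cannot affect the future, can it hurt to let them play greedily?*

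It can. A mixed commitment keeps some types indifferent between the exploit they use and one they do not. The estimate for the first is updated more often than the estimate for the second. The resulting lag moves the commitment, which changes the attacker's value, which can enlarge the lag.

We determine when this feedback is unstable. Our main result (Theorem 1) is that instability is typical when there are many configurations and types, even in a game with one state. To our knowledge, this is the first non-convergence theorem for Stackelberg Q-learning in games where value iteration converges from every start.

The next section describes the games. We then analyze and repair BSS-Q, study two MTD scenarios, and discuss related work. Proofs are in the supplementary material.

## 2 Defender-Controlled Bayesian Stackelberg Markov Games

A *defender-controlled* BSMG consists of:

- finitely many states $s$ and $t$ attacker types, with type $i$ drawn at each visit to $s$ with probability $\theta_i(s)>0$;
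- $n$ defender actions $d$, and finitely many actions $a$ for each type;
- mean rewards $U^i(s,d,a)$ for type $i$ and $U^{\mathcal D,i}(s,d,a)$ for the defender;
- transition probabilities $\tau(s'\mid s,d)$ and a discount factor $\gamma\in(0,1)$.

Write $Q^i_a(s)\in\mathbb R^n$ for a column of a table, and $(\tau V)(s,d)=\sum_{s'}\tau(s'\mid s,d)V(s')$. Given tables $Q=(Q^i,Q^{\mathcal D,i})_i$, the *stage game* at $s$ selects a mixed strategy $x$ and responses $q=(q_i)$ that

$$\text{maximize }\sum_i\theta_i(s)\,x\cdot Q^{\mathcal D,i}_{q_i}(s)\quad\text{subject to }q_i\in\arg\max_a x\cdot Q^i_a(s).$$

The maximum is $V^{\mathcal D}(s)$, and $V^i(s)=x\cdot Q^i_{q_i}(s)$.

An attacker cannot move the state, so its best response to a stationary policy maximizes its immediate reward. Call $(x,q)$ a *vertex* at $s$ if $x$ is an extreme point of the polytope on which every $q_i$ is a best response under $U$. As in [2], an SSE $(x^*,q^*)$ is obtained by solving the finite Markov Decision Process (MDP) whose actions are the vertices. Let $Q^*=U+\gamma\tau V^*$ denote its tables. The game is *regular* if the following hold.

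- **(R1)** For every $s$, $x$ and best-response profile $q$, these vectors are linearly independent: $\mathbf 1$, the unit vectors $e_d$ with $x_d=0$, and the differences $U^i_a(s)-U^i_{q_i}(s)$ over all types $i$ and best responses $a\ne q_i$.
- **(R2)** The MDP has a unique optimal action in each state.

Let $S(s)$ be the support of $x^*(s)$. Let $T_i(s)$ be the set of best responses of type $i$ to $x^*(s)$ other than $q_i^*(s)$. The *misalignment* of $Q$ is the largest absolute value of

$$(Q^i-U^i)(s,d,a)-(Q^i-U^i)(s,d,a').\tag{1}$$

**Lemma 1.** Almost all rewards give a regular game. In a regular game:

(a) For small misalignment, the vertices of each stage game correspond one-to-one to those of $U$, with the same $q$. They tend to those of $U$ as the misalignment vanishes.

(b) We have $\sum_i|T_i(s)|=|S(s)|-1$. For $Q$ near $Q^*$, the stage game selects $q^*$ and the unique solution of

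$$\operatorname{supp}x\subseteq S(s),\qquad \mathbf 1\cdot x=1,\qquad x\cdot Q^i_a(s)=x\cdot Q^i_{q_i^*}(s)\quad(a\in T_i(s)).\tag{2}$$

This solution is a smooth function of the attacker tables alone.

### 2.1 Moving Target Defense Scenarios

In the web-application model of [1], states and defender actions are both configurations, $s'=d$, and the defender's reward includes a switching cost. Without switching costs the state can be dropped, leaving a *repeated game*. Both models are defender-controlled.

Synchronous value iteration has no difficulty in these games. One sweep makes the misalignment zero, and later sweeps perform value iteration in the MDP.

## 3 Strong Stackelberg Q-learning near Equilibrium

We study Algorithm 1 of [1], from arbitrary initial tables and with $\epsilon\in(0,1)$. Episodes have a fixed length, and start states are drawn from a distribution with full support.

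> **One step of BSS-Q in state $s$.**
> 1. Solve the stage game to get $(x,q)$, and draw a type $i$.
> 2. Draw $d$ from $x$ and set $a=q_i$. Independently replace each, with probability $\epsilon$, by a uniformly random action.
> 3. Observe the rewards $r^{\mathcal D},r^i$ and the next state $s'$.
> 4. Move $Q^{\mathcal D,i}(s,d,a)$ toward $r^{\mathcal D}+\gamma V^{\mathcal D}(s')$.
> 5. Move $Q^i(s,d,a)$ toward $r^i+\gamma V^i(s')$.

An observed reward is its mean plus bounded, centered noise, drawn afresh and independently of the play. The attacker's noise has positive variance, which may be arbitrarily small.

Let $\alpha_k=\alpha k^{-\omega}$, with $0<\alpha\le1$ and $\frac12<\omega<1$. We allow both standard step-size rules. With a *common clock*, all updates in episode $k$ use $\alpha_k$, and we set $p=1$. With *visit counts*, the $k$-th update of an entry uses $\alpha_k$, and we set $p=1-\omega$.

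**Lemma 2.** In a regular game, the following are almost surely equivalent: (i) the defender's policy converges; (ii) the misalignment tends to zero; (iii) the tables converge to $Q^*$. When they hold, the policy converges to $x^*$.

We therefore examine the dynamics near $Q^*$. Let $\mu_e$ be the expected number of visits per episode to the entry $e=(s,i,d,a)$ under $\epsilon$-greedy equilibrium play. Its *rate* is $\nu_e=\mu_e^{\,p}$. If type $i$ has $m$ actions at $s$, then for each $d$ the rate of $q_i^*$ exceeds that of any other action by the factor

$$\kappa=\big(1+m(1-\epsilon)/\epsilon\big)^p>1.$$

Perturb the attacker tables in a direction $Y$. By (2), the derivatives $\xi$ of $x$ and $v_i$ of $V^i$ are the unique solution of

$$\operatorname{supp}\xi(s)\subseteq S(s),\quad \mathbf 1\cdot\xi(s)=0,\quad v_i(s)=\xi(s)\cdot Q^{i*}_a(s)+x^*(s)\cdot Y^i_a(s)\tag{3}$$

for all $i$ and $a\in\{q_i^*(s)\}\cup T_i(s)$. The linearized mean update is

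$$(JY)_e=\nu_e\big(\gamma(\tau v_i)(s,d)-Y_e\big).\tag{4}$$

Call the SSE *stable* if all eigenvalues of $J$ have negative real part. Call it *repelling* if some eigenvalue has positive real part and none has zero real part.

**Proposition 1 (Non-convergence).** If the SSE of a regular game is repelling, then from every initialization the defender's policy almost surely has no limit.

Call two games *equivalent* if they differ by adding terms $\psi^i(s,d)$ to the attackers' rewards. These terms do not depend on the attacker's action. They change no best response, SSE or rate, and they preserve regularity.

**Proposition 2 (Dichotomy).** Every regular game is equivalent to one whose SSE is stable. It is equivalent to one whose SSE is repelling if and only if $x^*$ randomizes in some state on a cycle of the Markov chain induced by $x^*$. Self-loops count as cycles.

Thus, when the optimal defense keeps randomizing, no condition on best responses alone can guarantee convergence. This holds even for one type. The argument in [1] misses the effect because it writes an attacker's value as a maximum over $x$ of that attacker's payoff, whereas $x$ maximizes the defender's payoff.

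The failure disappears when the attacker's rates are equalized.

**Proposition 3 (Repair).** Use the common clock, and in step 5 divide the step size by $\kappa$ whenever $a$ is the current greedy response $q_i$. In every regular game and from every initialization, the tables converge to $Q^*$ and the policy converges to $x^*$, almost surely.

## 4 Case Studies

### MTD for Web-applications

Take two configurations, a uniform start state and two equally likely types. The attackers' rewards are as follows.

| Next configuration | Type 1, exploit $a$ | Type 1, exploit $b$ | Type 2, only exploit |
|---|---|---|---|
| 1 | 7 | 8 | 0 |
| 2 | 1 | 0 | 7 |

The defender loses what the attacker gains, plus $1$ when $b$ is used, plus $1/4$ for a switch. We take $\gamma=0.8$ and $\epsilon=0.1$, values used in [1].

The vertices $(x_1,q_1)$ are $(0,a)$, $(\frac12,a)$, $(\frac12,b)$ and $(1,b)$. Before switching costs, their losses are $4$, $3.75$, $4.25$ and $4.5$. Switching adds $1/8$ at $x_1=\frac12$. Hence the game is regular, and its SSE is $(\frac12,a)$ in both states.

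Put $y_a=x^*\cdot Y^1_a$ and $y_b=x^*\cdot Y^1_b$. Equation (3) reads $v_1=6\xi_1+y_a=8\xi_1+y_b$, so

$$v_1=4y_a-3y_b.$$

The value thus extrapolates from the table, with a negative weight. Up to a positive factor, $J$ acts on the averages of $(y_a,y_b)$ over the two states by

$$\begin{pmatrix}2.2\kappa&-2.4\kappa\\3.2&-3.4\end{pmatrix}.$$

This matrix has determinant $0.2\kappa$ and trace $2.2\kappa-3.4$.

The other eigenvalues of $J$ have negative real part. Indeed, where these averages vanish, each $y_a(s)$ and $y_b(s)$ decays at its own rate. Where those also vanish, each entry of $Y^1$ does. Type 2 does not influence type 1, and its diagonal block is $\operatorname{diag}(\nu)(\gamma\Pi-I)$ with $\Pi$ stochastic.

So the SSE is repelling whenever $\kappa>17/11$. This covers the common clock, where $\kappa=19$, and visit counts with $\omega\le0.85$. By continuity, the failure survives small changes in the rewards.

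### MTD against Many Attacker Types

Now take a regular repeated game with equally likely types, each with $m$ actions. Let $I$ be the set of types with $T_i\ne\emptyset$, and let $r=|I|$. The space

$$W=\{\xi:\ \operatorname{supp}\xi\subseteq S,\ \mathbf 1\cdot\xi=0,\ \xi\cdot U^i_a=\xi\cdot U^i_{a'}\text{ for all }i\text{ and }a,a'\in T_i\}$$

has dimension $r$. In an orthonormal basis of $W$, define $r\times r$ matrices by

$$(P\xi)_i=\xi\cdot U^i_{q_i^*},\qquad (B\xi)_i=\xi\cdot\frac1{|T_i|}\sum_{a\in T_i}U^i_a\qquad(i\in I).$$

By (R1), $P-B$ is invertible. Let $\nu_d$ be the rate of the entry $(i,d,q_i^*)$, which does not depend on $i$, and put

$$h(\lambda)=\sum_d x_d^*\frac{\nu_d}{\lambda+\nu_d},\qquad z(\lambda)=\frac{1-\gamma h(\lambda)}{1-\gamma h(\kappa\lambda)}.$$

**Lemma 3.** A number $\lambda$ with $\operatorname{Re}\lambda\ge0$ is an eigenvalue of $J$ if and only if $\det(P-z(\lambda)B)=0$.

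So $J$ has an eigenvalue with positive real part exactly when $\det(P-zB)$ has a root in

$$\Omega=\{z(\lambda):\operatorname{Re}\lambda>0\}.$$

With one type there is at most one root. With many types there are many, and we show that they are unlikely all to miss $\Omega$.

**Theorem 1 (Typical Failure).** Fix $\gamma,\epsilon,\rho,\delta\in(0,1)$, an integer $m\ge2$, and either step-size rule. Consider a repeated game with $n$ configurations and $t$ equally likely types with $m$ exploits each, where $n^{\delta}\le t\le n^{1/\delta}$. Draw the pairs $(U^i(d,a),U^{\mathcal D,i}(d,a))$ independently, as standard Gaussians with correlation $-\rho$.

With probability tending to one as $n\to\infty$, the game is regular and its SSE is repelling. On each such game, from every initialization, the policy of BSS-Q almost surely fails to converge.

The main difficulty is that $P$ and $B$ are selected by the defender's optimization, so their law is not Gaussian. We control most of their rows uniformly over all possible selections. For the remaining rows, we use the terms $\psi^i$ that the optimization cannot see.

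## 5 Discussion and Related Work

**Stackelberg dynamic programming.** Stackelberg Q-learning goes back to Könönen [4]. The closest results are those of Bucarey et al. [2], described above. Zinkevich et al. [5] exhibit cycles of general-sum value iteration, and Kudo and Akimoto [6] study the gap between fixed points and SSEs. Jeong and Lee [7] bound the error of synchronous iteration with pure commitments and leave stochastic approximation for future work. The failures in this literature belong to the Bellman operator. Ours occur although that operator has a unique, globally attracting fixed point, which is the SSE.

**Unequal learning rates.** Wunder et al. [8] and Banchio and Mantegazza [9] show that independent $\epsilon$-greedy learners can stay away from equilibrium. The latter identify unequal rates as the cause and uniform rates as the cure. Their learners do not observe the opponent's action, whereas BSS-Q indexes its tables by type and joint action. The extrapolation in Section 4 resembles Baird's example for function approximation [10], but here it comes from the equilibrium solver. The rescaling in Proposition 3 is the idea of Leslie and Collins [11] and of Kaisers and Tuyls [12], applied to the simulated attacker.

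**Instability and random games.** Bulinski et al. [13] show that mixed commitments are generically sensitive to tie-breaking, a static property. Galla and Farmer [14] study unstable learning in large random games with methods from physics. Proposition 1 is a result of the kind proved by Pemantle [15]; we give a direct proof that accommodates visit counts. The roots of $\det(P-zB)$ for independent Gaussian matrices were studied in [16]. Expanding a determinant in row distances, with the last rows treated separately, follows Tao and Vu [17].

## 6 Conclusion

Greedy play by simulated attackers can prevent BSS-Q from converging even when they have no influence on the future. In large random repeated games it does so with probability tending to one. Equalizing the attacker's update rates removes the problem in all regular defender-controlled games.

Our non-convergence results assume noisy rewards, fixed exploration and the step sizes of Section 3. They make no claim about the particular finite runs reported in [1].

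## Supplementary Material

## Appendix A – Proofs

The letters $c$ and $C$ denote positive deterministic constants that may change from line to line.

### A.1 Lemma 1

For almost every $U$ and every $s,q$, each collection of differences $U^i_a(s)-U^i_{q_i}(s)$ with $a\ne q_i$ has maximal rank on every set of coordinates. The differences in (R1), restricted to $\operatorname{supp}x$, are orthogonal to $x$. Their rank is therefore below $|\operatorname{supp}x|$, so they are independent. Their span misses $\mathbf 1$ because $\mathbf 1\cdot x=1$. This gives (R1).

Now fix the attackers' rewards. Distinct vertices define distinct linear functions of $Q^{\mathcal D}$, so the tables at which two vertices tie form a null set. The identity $U^{\mathcal D}=Q^{\mathcal D*}-\gamma\tau V^{\mathcal D*}$ expresses $U^{\mathcal D}$ as a Lipschitz function of $Q^{\mathcal D*}$. Hence (R2) fails only on a null set.

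Under (R1), a vertex has exactly $n-1$ active inequalities, which gives the count in (b). By the implicit function theorem, each vertex persists smoothly when the differences are perturbed.

No other vertices appear. Take a limit of perturbed vertices with a fixed $q$ and a fixed set of $n-1$ active inequalities. It is feasible with those inequalities active. By (R1) it is a vertex, and the perturbed vertices are eventually its continuations. This proves (a). By (R2), the continuation of $(x^*,q^*)$ remains the unique optimum near $Q^*$, which proves (b). $\square$

### A.2 Lemma 2

We use a standard averaging fact. Suppose that

$$y_{j+1}=(1-\beta_j)y_j+\beta_j(f_j+\zeta_j),\tag{5}$$

where $\beta_j\in[0,1]$, $\sum\beta_j=\infty$ and $\sum\beta_j\zeta_j$ converges. Then $\limsup|y_j|\le\limsup|f_j|$. To see this, let $t_j=\sum_{l\ge j}\beta_l\zeta_l\to0$. The sequence $y_j+t_j$ obeys (5) with $t_j$ in place of $\zeta_j$.

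The tables are bounded, because rewards are bounded and each value is a convex combination of entries. Each entry is the first of an episode with probability at least $c$. So each entry almost surely obeys (5), where $j$ counts steps, $f_j$ is the expected target, and $\beta_j=0$ when the entry is not visited. The series $\sum\beta_j\zeta_j$ converges because it is an $L^2$-bounded martingale.

Fix such a run and one player. Suppose that $V_j=F(Q_j)+o(1)$, where $F$ is nonexpansive in the supremum norm. Let $\bar Q$ solve $\bar Q=U+\gamma\tau F(\bar Q)$. The averaging fact gives $\limsup\|Q_j-\bar Q\|\le\gamma\limsup\|Q_j-\bar Q\|$, so $Q_j\to\bar Q$.

If $x_j\to\bar x$, apply this to type $i$ with $F(Q^i)(s)=\max_a\bar x(s)\cdot Q^i_a(s)$. The limit has zero misalignment, so (i) implies (ii).

If (ii) holds, Lemma 1(a) lets us apply it to the defender, with $F$ the maximum over the vertices of $U$. Thus $Q^{\mathcal D}_j\to Q^{\mathcal D*}$, and (R2) gives $x_j\to x^*$. The previous paragraph then gives $Q^i_j\to Q^{i*}$, which is (iii).

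Finally, (iii) implies (i) by Lemma 1(b). $\square$

### A.3 Proposition 1 (Non-convergence)

By Lemma 2, it suffices to show that the event $\Gamma=\{Q\to Q^*\}$ is null. Let $Y_k$ be the error of the attacker tables at the start of episode $k$, and write $Y_{k+1}=Y_k+\alpha_kG_k$. Let $\mathbb E_k$ condition on the past, and let $N_k(e)$ count earlier visits to $e$.

Call $k$ *good* if $N_k(e)\ge ck$ for all $e$. For small $c$, almost surely all large $k$ are good. For good $k$ we have $|G_k|\le C$.

**Moments.** On $\Gamma$, almost surely as $k\to\infty$,

$$\mathbb E_kG_k=JY_k+o(|Y_k|)+O(\alpha_k),\qquad \mathbb E_kG_kG_k^\top\succeq cI.\tag{6}$$

To prove this, compare the episode with a *frozen* one, whose policy, targets and increments are computed from the tables and step sizes at its start. During the real episode, the tables move by $O(\alpha_k)$ and step sizes change by a factor $1+O(1/k)$. By Lemma 1(b), the episodes can be coupled so that they sample the same data except with probability $O(\alpha_k)$. When they do, their vectors $G_k$ differ by $O(\alpha_k)$.

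The expected number of frozen visits to $e$ tends to $\mu_e$. Hence $N_k(e)/k\to\mu_e$, by the strong law for martingales. The frozen mean of $G_k(e)$ is this expected number times $(U+\gamma\tau V-Q)_e$, with an extra factor $((N_k(e)+1)/k)^{-\omega}$ under visit counts. This gives the first claim. Given the frozen states and actions, the reward noises are independent and have positive variance. This gives the second.

**A quadratic form.** Split $y=y_++y_-$ along the invariant subspaces of $J$ for eigenvalues with positive and negative real part. For $K\ge1$, set

$$\Phi(y)=K\int_0^\infty|e^{-\sigma J}y_+|^2\,d\sigma-\int_0^\infty|e^{\sigma J}y_-|^2\,d\sigma.$$

Then $\nabla\Phi(y)\cdot Jy=K|y_+|^2+|y_-|^2\ge|y|^2/2$. The first subspace is nonzero, so by (6) a large deterministic $K$ ensures $\mathbb E_k\Phi(G_k)\ge1$ eventually on $\Gamma$.

Put $b_k=\alpha_k|Y_k|^2+\alpha_k^2$. The increment

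$$\Delta_k=\Phi(Y_{k+1})-\Phi(Y_k)=\alpha_k\nabla\Phi(Y_k)\cdot G_k+\alpha_k^2\Phi(G_k)$$

then satisfies $\mathbb E_k\Delta_k\ge b_k/4$ eventually on $\Gamma$.

**The contradiction.** Let $M_k=\Delta_k-\mathbb E_k\Delta_k$ for good $k$, and $M_k=0$ otherwise. Then $M_k^2\le C\alpha_kb_k$. By Hoeffding's lemma,

$$\exp\Big(-\lambda\sum_{k=l}^LM_k-\tfrac12C\lambda^2\sum_{k=l}^L\alpha_kb_k\Big)$$

is a supermartingale in $L$. Take $\lambda=1/(4C\alpha_l)$. By the maximal inequality, with probability at least $1-l^{-2}$,

$$\sum_{k=l}^LM_k\ge-\frac18\sum_{k=l}^Lb_k-8C\alpha_l\log l\quad\text{for all }L\ge l.$$

By Borel–Cantelli, this almost surely holds for all large $l$. Let $Z_l=\sum_{k\ge l}b_k$. On $\Gamma$, summing the increments and letting $L\to\infty$ gives

$$Z_l/8\le-\Phi(Y_l)+8C\alpha_l\log l.$$

In particular, $Z_l$ is finite. Also $Z_l\ge\sum_{k\ge l}\alpha_k^2\ge cl^{1-2\omega}$, which dominates $\alpha_l\log l$ because $\omega<1$. So for large $l$,

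$$Z_l\le C|Y_l|^2\le C(Z_l-Z_{l+1})/\alpha_l.$$

Thus $Z_{l+1}\le(1-\alpha_l/C)Z_l$, and $Z_l$ decays faster than every power of $l$. This contradicts $Z_l\ge cl^{1-2\omega}$. $\square$

### A.4 Proposition 2 (Dichotomy)

We use the following fact here and in A.7.

**Fact.** Let $R$ be a nonconstant real rational function that is bounded on $\operatorname{Re}\lambda\ge0$. Then $R$ is real at only finitely many points of the imaginary axis.

Otherwise $R(\lambda)=R(-\lambda)$ identically, so $R$ is bounded on $\mathbb C$ and hence constant.

**A stable game.** Pass to the equivalent rewards $\hat U^i_a(s)=U^i_a(s)-U^i_{q_i^*}(s)$. All attacker values at equilibrium are now zero, and (3) gives $v_i(s)=x^*(s)\cdot Y^i_{q_i^*}(s)$. The matrix (4) is $J_0=\operatorname{diag}(\nu)(\gamma\Pi-I)$ with $\Pi$ stochastic. It is stable by Gershgorin's theorem.

**A repelling game.** Suppose $x^*$ randomizes at a state $s_0$ on a cycle. By Lemma 1(b), there are a type $j$ and an action $a\in T_j(s_0)$. Add the vector $K\hat U^j_a(s_0)$ to every column of type $j$ at $s_0$. This vector is orthogonal to $x^*(s_0)$, so the attacker values remain zero. By (3),

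$$\xi(s_0)\cdot\hat U^j_a(s_0)=x^*(s_0)\cdot\big(Y^j_{q_j^*}(s_0)-Y^j_a(s_0)\big)=:w(Y).$$

The only change to $v$ is therefore that $v_j(s_0)$ increases by $Kw(Y)$. Hence $J_KY=J_0Y+Kw(Y)u$, where $u_e=\gamma\nu_e\tau(s_0\mid s,d)\mathbf 1_{i=j}$. The eigenvalues of $J_K$ with $\operatorname{Re}\lambda\ge0$ are the solutions of $KR(\lambda)=1$, where

$$R(\lambda)=w\big((\lambda-J_0)^{-1}u\big).$$

For real $\lambda>0$, the type-$j$ entries of $Y=(\lambda-J_0)^{-1}u$ satisfy

$$Y_e=\frac{\gamma\nu_e}{\lambda+\nu_e}(\tau\tilde v)(s,d),\qquad \tilde v(s)=\mathbf 1_{s=s_0}+x^*(s)\cdot Y^j_{q_j^*}(s).$$

So $\tilde v=\mathbf 1_{s_0}+\Lambda\tilde v$, where $\Lambda\ge0$ has row sums below $\gamma$ and is positive exactly on the edges of the chain. Thus $\tilde v\ge0$, with strict inequality at every state from which $s_0$ can be reached.

Since $s_0$ is on a cycle, $(\tau\tilde v)(s_0,d)>0$ for some $d\in S(s_0)$. The action $q_j^*$ has a higher rate than $a$, so $R(\lambda)>0$. Also $R(\infty)=0$. Hence $J_K$ has a positive eigenvalue for every $K>1/R(1)$. By the Fact, only finitely many $K$ give an eigenvalue on the imaginary axis.

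**The converse.** Suppose $x^*$ is pure at all states on cycles. In any equivalent game, suppose that $JY=\lambda Y$ with $Y\ne0$ and $\operatorname{Re}\lambda\ge0$. Then

$$Y_e=\frac{\gamma\nu_e}{\lambda+\nu_e}(\tau v_i)(s,d),\tag{7}$$

so $v\ne0$. Choose a strongly connected component of the chain on which $v$ is not identically zero, such that $v$ vanishes on all other components reachable from it.

If the component is a single state $s$ with no loop, (7) makes $Y$ vanish at $s$ on the rows in $S(s)$. Then (3) gives $v(s)=0$, a contradiction. Otherwise $x^*$ is pure on the component, so $\xi=0$ there. Equations (3) and (7) then give $\max|v|\le\gamma\max|v|$ on the component, again a contradiction. So the SSE is stable. $\square$

### A.5 Proposition 3 (Repair)

After the change, the probability of each attacker action times its step size equals $\alpha_k\epsilon/m$. Let $y_j$ be the difference (1), and condition on the past and on drawing $(s,i,d)$. The expected continuation value is the same for $a$ and $a'$, so the expected change of $y_j$ is $-(\alpha_k\epsilon/m)y_j$.

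Thus $y_j$ obeys (5) with $f_j=0$, bounded martingale noise, and $\beta_j=\alpha_k\epsilon/m$ at these visits. The misalignment therefore tends to zero. The proof of Lemma 2 is unaffected by the rescaling and gives the result. $\square$

### A.6 Lemma 3

With one state, $Q^{i*}-U^i$ is constant, so $\xi\cdot Q^{i*}_a=\xi\cdot U^i_a$. The eigenvalue equation is (7). It gives $x^*\cdot Y^i_a=\gamma h(\lambda)v_i$ for $a=q_i^*$, and $x^*\cdot Y^i_a=\gamma h(\kappa\lambda)v_i$ for other $a$.

Substitute this in (3). Then $\lambda$ is an eigenvalue exactly when there are $v\ne0$ and $\xi$, supported on $S$ with $\mathbf 1\cdot\xi=0$, such that for all $i$,

$$\xi\cdot U^i_{q_i^*}=(1-\gamma h(\lambda))v_i,\qquad \xi\cdot U^i_a=(1-\gamma h(\kappa\lambda))v_i\quad(a\in T_i).$$

Both factors are nonzero because $|h|\le1$ on the closed right half-plane. So $\xi=0$ forces $v=0$. Conversely, $v=0$ forces $\xi=0$ by (R1). Eliminating $v$ leaves a nonzero $\xi$ in the complexification of $W$ with $P\xi=z(\lambda)B\xi$. $\square$

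### A.7 Theorem 1 (Typical Failure)

Constants now depend only on the fixed parameters, and "with high probability" means with probability $1-o(1)$. The game is almost surely regular by Lemma 1. With high probability, all rewards are at most $\log n$ in absolute value.

A *pattern* consists of a support $S$, a set $I$ of $r$ types, and for each $i\in I$ an action $q_i$ and a nonempty set $T_i$ of other actions, with $\sum|T_i|=|S|-1$. Each vertex has a pattern, and $r<|S|\le mr+1$. There are at most $n^{C(r+1)}$ patterns with a given $r$.

**Step 1: with high probability, the SSE has $r>\log^{30}n$.** Fix a pattern with $r\le\log^{30}n$. Equations (2), with $U$ in place of $Q$, almost surely determine a vector $x$. It depends only on the types in $I$, and $|x|_2\ge|S|^{-1/2}$.

Given $x$, the defender's payoffs against the best responses of the other types are independent copies of

$$|x|_2\Big(-\rho\max_{1\le a\le m}g_a+\sqrt{1-\rho^2}\,g_0\Big),$$

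where $g_0,\dots,g_m$ are independent standard Gaussians. The mean is negative because $m\ge2$. By Chernoff's bound, these payoffs sum to at most $-ct|x|_2$, except with probability $e^{-ct}$.

Take a union bound over these patterns. The types in $I$ add at most $r\log n$ to the sum. So with high probability, every vertex with $r\le\log^{30}n$ pays the defender at most $-c\log^{-15}n$ per step. The uniform strategy pays at least $-n^{-1/2}\log n$ against every type and action, with high probability. Hence no such vertex is optimal.

**Step 2: $\Omega$ contains a disc.** We show that, for large $n$ and any $x^*$, the set $\Omega$ contains a closed disc of radius $\eta=\log^{-5}n$ with center $z_0\in\{0,\frac1n,\dots,1\}$.

Rescale $\lambda$ so that $\nu_d=((1-\epsilon)x_d^*+\epsilon/n)^p\in[\epsilon/n,1]$. Then $h(\epsilon/(3n))\ge3/4$ and $h(3)\le1/4$. Telescoping over powers of $\kappa$ gives some $\lambda_0\in[\epsilon/(3n),3]$ with $h(\lambda_0)-h(\kappa\lambda_0)\ge c/\log n$. For $\lambda>0$,

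$$1-z(\lambda)=\frac{\gamma\,(h(\lambda)-h(\kappa\lambda))}{1-\gamma h(\kappa\lambda)}\in(0,1).$$

So $1-z(\lambda_0)\ge c/\log n$, while $1-z(n)\le C/n$.

Let $f(w)=z(e^w)$. By the mean value theorem, $b:=|f'(w_0)|\ge c\log^{-2}n$ at some real $w_0$. On the strip $|\operatorname{Im}w|<\pi/2$ we have $|f|\le M:=(1+\gamma)/(1-\gamma)$. Cauchy's estimates give $b\le M$ and

$$|f(w_0+\zeta)-f(w_0)-f'(w_0)\zeta|\le2M|\zeta|^2\qquad(|\zeta|\le\tfrac12).$$

By Rouché's theorem on $|\zeta|=b/(4M)$, the function $f$ takes every value at distance less than $b^2/(8M)$ from $f(w_0)\in(0,1)$. This radius is at least $c\log^{-4}n>\eta+1/n$, which proves the claim.

Choose $z_0$ as a measurable function of $x^*$. Write $\langle\cdot\rangle$ for the average over the circle $|z-z_0|=\eta$. Steps 3 to 5 show that $\det(P-zB)$ has a root in this disc.

**Step 3: most rows, uniformly over patterns.** Fix any pattern with $r>\log^{30}n$ and any grid point $z_0$. Define $W,P,B$ from the pattern, choosing the basis of $W$ as a function of the differences that define $W$. Those differences are independent of the columns $U^i_{q_i}$ and of the averages over $T_i$. Numbering the types in $I$ from $1$ to $r$, row $j$ of $P-zB$ is therefore

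$$g_j-z|T_j|^{-1/2}g_j',$$

where all $g_j,g'_j$ are independent standard Gaussian vectors in $\mathbb R^r$.

Let $D_j(z)$ be the squared distance from row $j$ to the complex span of the earlier rows. Put

$$k_j=r-j+1,\qquad \sigma_j(z)=1+|z|^2/|T_j|,\qquad X_j(z)=\frac{D_j(z)}{k_j\sigma_j(z)}.$$

Then

$$\log|\det(P-zB)|^2=\sum_j\log\big(k_j\sigma_j(z)\big)+\sum_j\log X_j(z).\tag{8}$$

Fix $z$ and condition on the earlier rows, which are almost surely linearly independent. Now $D_j$ is a nonnegative quadratic form in $(g_j,g_j')$, with trace $k_j\sigma_j$ and norm at most $\sigma_j$. So $X_j$ is a weighted sum of squares of independent standard Gaussians, with weights in $[0,1/k_j]$ that sum to one.

Let $u=\lceil\sqrt r\,\rceil$. The moments $\mathbb EX_j^{\pm u}$ are convex in the weights. They are therefore largest at an extreme point, where $X_j\sim\chi_k^2/k$ with $k=k_j$. For $k\ge4u$,

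$$\mathbb E(\chi_k^2/k)^u=\prod_{l=0}^{u-1}\Big(1+\frac{2l}k\Big),\qquad \mathbb E(\chi_k^2/k)^{-u}=\prod_{l=1}^{u}\Big(1-\frac{2l}k\Big)^{-1},$$

and both are at most $e^{4u^2/k}$.

Put $A(z)=\sum_{j\le r-4u}\log X_j(z)$. Successive conditioning gives $\mathbb Ee^{\pm uA(z)}\le e^{4u^2\log r}$. By Jensen's inequality, the same bound holds for $\mathbb Ee^{-u\langle A\rangle}$. By Markov's inequality, for any constant $C_1>4$,

$$A(z_0)\le C_1u\log n\quad\text{and}\quad\langle A\rangle\ge-C_1u\log n,\tag{9}$$

except with probability $2n^{-(C_1-4)r}$. For large $C_1$, a union bound makes (9) hold for all these patterns and grid points at once, with high probability. In particular, it holds for those of the SSE.

**Step 4: the last $4u$ rows at the SSE.** Let $\psi^i=\frac1m\sum_aU^i_a$. Let $\mathcal G$ be the $\sigma$-field generated by the defender's rewards and the centered columns $U^i_a-\psi^i$. The SSE, its pattern, the basis of $W$ and the center $z_0$ are all $\mathcal G$-measurable.

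We can write $U^i=-\rho U^{\mathcal D,i}+\sqrt{1-\rho^2}\,Z^i$, with standard Gaussian arrays $Z^i$ independent of the defender's rewards. The row means of $Z^i$ are independent of its centered entries. So, given $\mathcal G$, the $\psi^i$ are independent Gaussian vectors with covariance $\frac{1-\rho^2}{m}I$.

Row $j$ of $P-zB$ equals $(1-z)\psi^j|_W$ plus a $\mathcal G$-measurable vector. For $z\ne1$, condition on $\mathcal G$ and on $\psi^1,\dots,\psi^{j-1}$, and project row $j$ on a unit vector orthogonal to the earlier rows. This shows that $D_j(z)/|1-z|^2\ge|g|^2$, where the real or the imaginary part of $g$ is Gaussian with variance at least $(1-\rho^2)/(2m)$. Writing $\log^-y=\max(0,-\log y)$, we get

$$\mathbb E\big[\log^-\big(D_j(z)/|1-z|^2\big)\,\big|\,\mathcal G\big]\le C.$$

Average over the circle and sum over the last $4u$ rows. By Markov's inequality, the sum of these averages is at most $u\log n$ with probability $1-O(1/\log n)$. Also $\langle\log|1-z|\rangle\ge\log\eta$, and $k_j\sigma_j\le5n$ on the circle. At the center, $X_j(z_0)$ is at most the squared length of row $j$, which is at most $4n\log^2n$. So with high probability,

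$$\sum_{j>r-4u}\big(\langle\log X_j\rangle-\log X_j(z_0)\big)\ge-Cu\log n.\tag{10}$$

**Step 5: a root in the disc.** The Laplacian of $\log\sigma_j$ is $4|T_j|/(|T_j|+|z|^2)^2$, which is at least $c$ on $|z|\le2$. Hence $\langle\log\sigma_j\rangle-\log\sigma_j(z_0)\ge c\eta^2$. Combining (8), (9) and (10), with high probability

$$\big\langle\log|\det(P-zB)|^2\big\rangle-\log|\det(P-z_0B)|^2\ \ge\ \frac{cr}{\log^{10}n}-C\sqrt r\log n.$$

The right side is positive for large $n$, because $r>\log^{30}n$. If the determinant had no root in the closed disc, the logarithm of its modulus would be harmonic there and the left side would be zero. So there is a root in $\Omega$. By Lemma 3, $J$ has an eigenvalue with positive real part.

**Step 6: no eigenvalue has zero real part.** Given $\mathcal G$, the matrix $P-B$ is fixed and invertible, and $B$ has a density. Thus $E=(P-B)^{-1}B$ has a density, and so does its characteristic polynomial. Every root $z$ of $\det(P-zB)$ differs from $1$ and makes $1/(z-1)$ an eigenvalue of $E$.

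The function $z(\lambda)$ is $\mathcal G$-measurable, nonconstant, and bounded on $\operatorname{Re}\lambda\ge0$. The finite values of $1/(z(\lambda)-1)$ on the imaginary axis form a set of zero area. By the Fact in A.4, this set has finitely many real points. The monic real polynomials of degree $r$ with a root in such a set form a null set, as one sees by splitting off a linear or quadratic factor.

By Lemma 3, $J$ therefore almost surely has no eigenvalue on the imaginary axis. The SSE is repelling with high probability, and Proposition 1 completes the proof. $\square$
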